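\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{facts}[proposition]{Facts}
\newtheorem{notations}[proposition]{Notations}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\Tr}{Trace}
\newcommand{\K}{\mathbb{K}}
\newcommand{\sz}[2]{{(#1\times #2)}}
\newcommand{\rk}[1]{{\langle #1\rangle}}
\newcommand{\tp}[1]{#1^{\intercal}}

\title{A short proof of Sedoglavic's inequality\\ for matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sedoglavic's bound on the rank of the product of two
square matrices of order~$u+v$, for~$u\geq v\geq1$ and over any commutative
ring. Each matrix is written as a low-rank matrix plus a matrix with zero
diagonal blocks. The proof does not use Strassen's algorithm, padding, or any
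cancellation of terms. Combined with three rectangular algorithms quoted from
Smirnov, the bound gives the known counts of~$250$ multiplications
for~$\sz77$ matrices and~$520$ for~$\sz99$ matrices over the rationals.
\end{abstract}

\section{Introduction}
This note is devoted to the following inequality, stated for~$u>v$ by
A.~Sedoglavic in~\cite[Proposition~1]{Sedoglavic}:

\begin{proposition}\label{prop:main}---
Let~$\K$ be a commutative ring. Let~$\rk{p,q,r}$ be the least number of
multiplications in a non-commutative (that is, bilinear) algorithm with
constants in~$\K$ for the product of a~$\sz pq$ matrix by a~$\sz qr$ matrix.
For all integers~$u\geq v\geq1$, we have
\begin{equation}\label{eq:main}
  \rk{u+v,u+v,u+v}\leq\rk{u,u,u}+3\,\rk{u,u,v}+3\,\rk{v,v,u}.
\end{equation}
\end{proposition}

Ordinary block multiplication gives the same bound with an eighth
term~$\rk{v,v,v}$, so the proposition says that the smallest block product is
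free. Sedoglavic applied it to Smirnov's rectangular
algorithms~\cite{Smirnov13,Smirnov17} to multiply~$\sz77$ matrices with~$250$
multiplications.

The argument of~\cite{Sedoglavic}, detailed there for~$(u,v)=(4,3)$, has three
steps. It pads the matrices to order~$2u$, applies Strassen's
formulas~\cite{Strassen}, and then examines six of the seven products one by
one to find rows and columns that can be dropped (see~\cite{DIS,Perminov} for
related uses of this technique). The correctness of Strassen's formulas is a
separate matter with its own literature, for
example~\cite{Chatelin,GM,IL,IM}. The shortest proof that we know is due to
Ikenmeyer and Moosbauer~\cite{IM}. They reduce a~$13$-term decomposition
to~$7$ terms by adding and subtracting an orbit of a group of order~$6$.
Whichever of these proofs is used, the unequal sizes remain to be handled.

We replace all three steps by one splitting. A matrix~$X$ is written
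as~$L_X+H_X$, where~$L_X$ factors through~$\K^u$ and~$H_X$ is \emph{hollow},
meaning that its diagonal blocks vanish. We then \emph{divide} the trace of a
triple product according to the school identity
\begin{equation}\label{eq:school}
  x^3=h^3+\ell^3+3\,h\ell x\qquad\textrm{for}\quad x=h+\ell,
\end{equation}
and we \emph{conquer} each term by looking at its shape. The first term is
zero, the second costs at most~$\rk{u,u,u}$, and~$h\ell x$ consists of two
rectangular products. Strassen's bound~$\rk{2,2,2}\leq7$ comes out as the
case~$u=v=1$.

The closest idea that we know is that of Grochow and Moore~\cite{GM}. They
also expand a product of three binomials, each of which vanishes when two
indices agree. Their mixed terms sum to zero over a unitary~$2$-design,
whereas ours are kept and supply the six rectangular products. The trace form
and its cyclic symmetry are classical tools, see~\cite{HM,Chatelin}.

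Our contribution is the proof: the resulting algorithm is still Strassen's on
unequal blocks. Sections~\ref{sec:divide} and~\ref{sec:conquer} prove
Proposition~\ref{prop:main} from the definitions. The numerical consequences
in Section~\ref{sec:numbers} take Smirnov's algorithms as inputs, as
in~\cite{Sedoglavic}.

\section{Divide}\label{sec:divide}
We cut each square matrix~$X$ of order~$u+v$ into four blocks~$X_{ij}$,
with~$X_{11}$ of size~$\sz uu$ and~$X_{22}$ of size~$\sz vv$.

\begin{notations}---
As~$u\geq v$, we can form the matrix~$S$ of the first~$v$ columns of the
identity~$I_u$. Let~$G=\begin{pmatrix}I_u&S\end{pmatrix}$, a matrix with~$u$
rows, and put
\[
  J=\tp GG=\begin{pmatrix}I_u&S\\ \tp S&I_v\end{pmatrix},\qquad
  D_X=\begin{pmatrix}X_{11}&0\\0&X_{22}\end{pmatrix}.
\]
The two parts of~$X$ are
\[
  L_X=D_XJ\qquad\textrm{and}\qquad H_X=X-L_X.
\]
\end{notations}

Both parts are linear in~$X$. Since the diagonal blocks of~$J$ are identity
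matrices, $L_X$ has the same diagonal blocks as~$X$. Hence~$H_X$ is hollow.

For matrices~$A,B,C$ of order~$u+v$, the counterpart of~\eqref{eq:school} is
\[
  ABC=H_AH_BH_C+L_AL_BL_C+H_AL_BC+AH_BL_C+L_ABH_C.
\]
Indeed, expanding~$(H_A+L_A)(H_B+L_B)(H_C+L_C)$ gives eight words in~$H$
and~$L$. The last three terms collect the six mixed words in the pairs
\[
  \{HLH,\,HLL\},\qquad\{HHL,\,LHL\},\qquad\{LHH,\,LLH\}.
\]
Put~$T(A,B,C)=\Tr(H_AL_BC)$. The trace of a product is invariant under cyclic
shifts of its factors, so we obtain
\begin{subequations}\label{eq:split}
\begin{align}
  \Tr(ABC)&=\Tr(H_AH_BH_C)\label{eq:hollow}\\
          &\quad+\Tr(L_AL_BL_C)\label{eq:low}\\
          &\quad+T(A,B,C)+T(B,C,A)+T(C,A,B).\label{eq:mixed}
\end{align}
\end{subequations}

\section{Conquer}\label{sec:conquer}
We first recall how multiplications are counted on a trilinear form.

\begin{remark}---
The \emph{rank} of a trilinear form in~$U,V,W$ is the least number of terms
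needed to write it as~$\sum_t\alpha_t(U)\beta_t(V)\gamma_t(W)$ with linear
forms~$\alpha_t,\beta_t,\gamma_t$ over~$\K$. For matrices of
sizes~$\sz pq$, $\sz qr$ and~$\sz rp$, such a sum equals~$\Tr(UVW)$ exactly
when
\[
  (UV)_{ik}=\sum_t\gamma_t(E_{ki})\,\alpha_t(U)\,\beta_t(V)
  \qquad\textrm{for all }i,k,
\]
where the~$E_{ki}$ are the matrix units. Such formulas are what is meant by a
bilinear algorithm. They remain valid for entries in any~$\K$-algebra, because
entries of~$U$ always stand to the left of entries of~$V$. Thus~$\rk{p,q,r}$
is the rank of~$\Tr(UVW)$.
\end{remark}

\begin{facts}\label{facts:rank}---
The definition shows at once that:
\begin{itemize}
\item the rank of a sum is at most the sum of the ranks;
\item composing each argument with a linear map does not increase the rank;
\item permuting the arguments preserves the rank. In particular, the
  equality $\Tr(UVW)=\Tr(VWU)$ gives~$\rk{p,q,r}=\rk{q,r,p}$.
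\end{itemize}
\end{facts}

\paragraph{Proof of Proposition~\ref{prop:main}.}
We bound the rank of each line of~\eqref{eq:split}.
\begin{itemize}
\item A hollow matrix is block antidiagonal, and so is a product of three of
  them. Hence~\eqref{eq:hollow} is zero.

\item We have~$L_X=D_X\tp GG$. Moving the last factor~$G$ to the front
  turns~\eqref{eq:low} into
  \[
    \Tr\bigl((GD_A\tp G)\,(GD_B\tp G)\,(GD_C\tp G)\bigr).
  \]
  The three factors are~$\sz uu$ matrices, linear in~$A$, $B$ and~$C$
  respectively. Hence~\eqref{eq:low} has rank at most~$\rk{u,u,u}$.

\item We have~$T(A,B,C)=\Tr(H_A\cdot D_B\cdot JC)$, where~$H_A$ is block
  antidiagonal and~$D_B$ is block diagonal. Therefore
  \[
    T(A,B,C)=\Tr\bigl((H_A)_{21}B_{11}(JC)_{12}\bigr)
            +\Tr\bigl((H_A)_{12}B_{22}(JC)_{21}\bigr).
  \]
  In each term the factors are again linear in~$A$, $B$ and~$C$. Their sizes
  show that~$T$ has rank at most~$\rk{v,u,u}+\rk{u,v,v}$.
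  Hence~\eqref{eq:mixed} has rank at most~$3\,\rk{u,u,v}+3\,\rk{v,v,u}$.
\end{itemize}
Adding these bounds gives~\eqref{eq:main}.\hfill$\square$

\begin{remark}---
The proof did not need the entries of the seven products, but they are easy to
read off. We have~$GD_X\tp G=X_{11}+SX_{22}\tp S$ and
\begin{align*}
  T(A,B,C)&=\Tr\bigl((A_{21}-A_{22}\tp S)\,B_{11}\,(C_{12}+SC_{22})\bigr)\\
    &\quad+\Tr\bigl((A_{12}-A_{11}S)\,B_{22}\,(C_{21}+\tp SC_{11})\bigr).
\end{align*}
So explicit algorithms for the three smaller formats yield an explicit
algorithm of order~$u+v$. For~$u=v=1$, this is Strassen's algorithm in the
form reached in~\cite{IM}.
\end{remark}

\section{Algorithms for \texorpdfstring{$\sz77$ and $\sz99$}{7x7 and 9x9}
matrices}\label{sec:numbers}
In this section~$\K=\mathbb{Q}$. We quote three bounds from
Smirnov~\cite[Table~1]{Smirnov13}:
\begin{equation}\label{eq:smirnov}
  \rk{3,3,4}\leq29,\qquad\rk{3,4,4}\leq38,\qquad\rk{3,3,6}\leq40.
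\end{equation}
They were found by computer search and we do not reprove them. Explicit
algorithms are available in~\cite{Smirnov17} and in the code
accompanying~\cite{BB}.

\begin{corollary}[Sedoglavic]---
Over~$\mathbb{Q}$, we have~$\rk{7,7,7}\leq250$ and $\rk{9,9,9}\leq520$.
\end{corollary}

\paragraph{Proof.}
Proposition~\ref{prop:main} with~$u=v=1$ and then with~$u=v=2$
gives~$\rk{2,2,2}\leq7$ and~$\rk{4,4,4}\leq49$. With~$(u,v)=(4,3)$,
Facts~\ref{facts:rank} and~\eqref{eq:smirnov}, it gives
\[
  \rk{7,7,7}\leq49+3\cdot38+3\cdot29=250.
\]
Next, cutting the range of one index in two
in~$\Tr(UVW)=\sum_{i,j,k}U_{ij}V_{jk}W_{ki}$ shows that
\[
  \rk{6,6,3}=\rk{3,6,6}\leq2\,\rk{3,3,6}\leq80,\qquad
  \rk{6,6,6}\leq2\,\rk{3,6,6}\leq160.
\]
With~$(u,v)=(6,3)$, we get
$\rk{9,9,9}\leq160+3\cdot80+3\cdot40=520$.\hfill$\square$

\section{Concluding remarks}
Smaller counts than these are known. For instance, \cite{Sedoglavic} already
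lists~$514$ for~$\sz99$ matrices, and~\cite{MGLM} reports~$245$ for~$\sz77$
matrices over~$\mathbb{F}_2$.

The splitting is not restricted to two blocks. Let~$n=u_1+\dots+u_m$ with
positive parts, the largest being~$u$.
Take~$G=\begin{pmatrix}S_1&\cdots&S_m\end{pmatrix}$, where~$S_i$ consists of
the first~$u_i$ columns of~$I_u$, and let~$D_X$ be the block diagonal part
of~$X$. The diagonal blocks of~$J=\tp GG$ are still identity matrices,
so~$H_X$ is still hollow. Relation~\eqref{eq:split} and the bound
for~\eqref{eq:low} are unchanged. The form~$T$ now has one
term~$\Tr\bigl((H_A)_{ij}B_{jj}(JC)_{ji}\bigr)$ for each ordered
pair~$i\neq j$, and~\eqref{eq:hollow} has one term for each ordered triple of
distinct indices. Over any commutative ring, we therefore have
\[
  \rk{n,n,n}\leq\rk{u,u,u}+3\sum_{i\neq j}\rk{u_i,u_j,u_j}
  +\sum_{i,j,k\ \textrm{distinct}}\rk{u_i,u_j,u_k}.
\]
When all the~$u_i$ equal~$1$, this is the bound~$n^3-n+1$ that Grochow and
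Moore~\cite[Corollary~3.2]{GM} derive over~$\mathbb{C}$ from the regular
simplex.

\end{document}
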